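# CRAMÉR-TYPE LARGE DEVIATIONS FOR STANDARDIZED AND STUDENTIZED TOTALS UNDER STRONGLY RAYLEIGH SAMPLING

Claude

*Autonomous unpublished manuscript*

Relative error bounds of Cramér type are proved for the Horvitz–Thompson estimator under every strongly Rayleigh sampling design of fixed size. This class includes stratified, rejective, Sampford and pivotal sampling. When the joint inclusion probabilities are positive, such bounds are also proved after Studentization by the Sen–Yates–Grundy variance estimator. The constants are absolute. The errors and the ranges of validity are given by exponentially weighted third and fourth moments of the differences between population values.

**1. Introduction and results.** Let $B$ be a random subset of $\{1,\ldots,N\}$ of fixed size $n$, and let $a_1,\ldots,a_N$ be real numbers. With $I_k=1(k\in B)$, put
$$\pi_k=EI_k,\qquad \pi_{jk}=EI_jI_k,\qquad c_{jk}=\pi_j\pi_k-\pi_{jk}\quad(j\ne k),\qquad S=\sum_k a_kI_k .$$
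If $a_k$ is the value of a study variable divided by $\pi_k$, then $S$ is the Horvitz–Thompson estimator of the population total. Its variance and, when all $\pi_{jk}>0$, the unbiased Sen–Yates–Grundy estimator of that variance are
$$\sigma^2=\sum_{j<k}c_{jk}(a_j-a_k)^2,\qquad \hat\sigma^2=\sum_{j<k}\frac{c_{jk}}{\pi_{jk}}(a_j-a_k)^2I_jI_k .$$
We assume $\sigma>0$. The Studentized total is $T=(S-ES)/\hat\sigma$, and $\{T\ge x\}$ means $\{S-ES\ge x\hat\sigma\}$. Under simple random sampling, $T$ is the finite population Student statistic.

The design, that is, the law of $B$, is *strongly Rayleigh* if
$$g(z)=E\prod_{k\in B}z_k$$
does not vanish when all $z_k$ have positive imaginary part [3]. This implies $c_{jk}\ge0$. Examples are simple and stratified random sampling, rejective, Sampford and Pareto sampling, pivotal sampling in a fixed order, and determinantal sampling with an orthogonal projection kernel; see [3, 5].

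Hájek [10] proved asymptotic normality of $S$ for rejective sampling. A central limit theorem for strongly Rayleigh designs was recently deduced in [24] from the normal approximation theorem of Michelen and Sahasrabudhe [19]. Exponential upper bounds for the tails of $S$ are given in [1, 6, 21]. These results do not determine small tail probabilities to within a factor close to one, as is needed, for example, when many confidence statements are made at once.

Results on the ratio of the tail to the normal tail $1-\Phi(x)$ have largely concerned equal probabilities. Following Robinson [23], Hu, Robinson and Wang [12] bounded this ratio under simple random sampling, uniformly in the sampling fraction, for both $S$ and $T$. Their theorem for $T$ complements the Berry–Esseen bound of Bloznelis [2] and parallels the self-normalized theorem of Jing, Shao and Wang [15]. For refinements, and for related results on permutation sums and urn models, see [13, 18, 20]. The proofs in [12] represent the sample by independent variables conditioned on their sum, which is not possible for a general design.

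Here we obtain relative error bounds for $S$ and $T$ from the strongly Rayleigh property alone. Write
$$\Delta_{jk}=|a_j-a_k|/\sigma,\qquad L(x)=\sum_{j<k}c_{jk}\Delta_{jk}^3\exp\{4(1+x)\Delta_{jk}\}.$$

THEOREM 1.1. *There is an absolute constant $A>0$ such that, for every strongly Rayleigh design of fixed size and every $x\ge0$ with $(1+x)L(x)\le1/A$,*
$$\left|\log\frac{P(S-ES\ge x\sigma)}{1-\Phi(x)}\right|\le A(1+x)^3L(x). \tag{1.1}$$

Our main result concerns the Studentized total. For $r=3,4$, define
$$d_{jk}=\Delta_{jk}\Big(\frac{\pi_j\pi_k}{\pi_{jk}}\Big)^{1/2},\qquad M_r(x)=\sum_{j<k}c_{jk}d_{jk}^r\exp\{18(1+x)d_{jk}\}.$$

THEOREM 1.2. *There is an absolute constant $A>0$ such that, for every strongly Rayleigh design of fixed size with all $\pi_{jk}>0$ and every $x\ge0$ with $(1+x)M_3(x)\le1/A$,*
$$\left|\log\frac{P(T\ge x)}{1-\Phi(x)}\right|\le A(1+x)^3M_3(x)+A(1+x)^2\min\{M_3(x)^{2/3},M_4(x)^{1/2}\}. \tag{1.2}$$

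Replacing $a_k$ by $-a_k$ gives the same bounds for the lower tails. To express the results through ordinary moments, fix any real $\bar a$ and put
$$b=\max_k|a_k-\bar a|,\qquad \beta_r=\sigma^{-r}\sum_k\pi_k(1-\pi_k)|a_k-\bar a|^r .$$

THEOREM 1.3. *Let the design be strongly Rayleigh of fixed size, and let $x\ge0$.*

(i) *There is an absolute constant $A$ such that, if $1+x\le\sigma/(Ab)$, the left side of (1.1) is at most $A(1+x)^3\beta_3$.*

(ii) *Suppose also that $\pi_{jk}\ge\theta\pi_j\pi_k>0$ for all $j\neq k$. There is a constant $A_\theta$, depending only on $\theta$, such that, if $1+x\le\sigma/(A_\theta b)$, the left side of (1.2) is at most*
$$A_\theta\min\big\{(1+x)^3\beta_3+(1+x)^2\beta_3^{2/3},\ (1+x)^3\beta_4^{1/2}\big\}.$$

*In particular, if $\theta$ is fixed and $m_N=\min\{\sigma/b,\beta_3^{-1/3}\}\to\infty$, both tail ratios tend to one uniformly in $0\le x\le o(m_N)$.*

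REMARK 1.1. Suppose that the $a_k$ are bounded, $\sigma^2\asymp n$ and $\theta$ is fixed. Both bounds in Theorem 1.3 are then $O((1+x)^3/\sqrt n)$ for $1+x\le c\sqrt n$, and the ratios tend to one for $x=o(n^{1/6})$. Drawing one unit from each stratum, with arbitrary probabilities, makes $S$ an arbitrary sum of independent finitely valued variables. Cramér's expansion ([22], Chapter VIII) therefore shows that the order in (1.1) cannot be improved in general.

REMARK 1.2. For stratified random sampling with at least two units drawn per stratum, $\theta=1/2$ is admissible, whatever the number of strata and the sampling fractions. An extension to stratified sampling was suggested in [12], Remark 1.3. By Hájek's approximation to $c_{jk}$ [10], $\theta=1/2$ is also admissible for rejective sampling once $\sum\pi_k(1-\pi_k)$ is large. Theorems 1.1 and 1.2 put no bound on the range of the population, since each difference $a_j-a_k$ is weighted by $c_{jk}$.

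REMARK 1.3. For simple random sampling and $x\ge1$, Theorem 1.3(i) gives Theorem 1.1 of [12]. Part (ii) gives the same zone of normal convergence for $T$ as Theorem 1.3 of [12], and the same bound when $(1+x)^3\beta_3\ge1$. When $(1+x)^3\beta_3$ is small, our third moment bound has this quantity to the power $2/3$, whereas [12] has the first power. For general designs we obtain the first power only with $\beta_4^{1/2}$ in place of $\beta_3$.

REMARK 1.4. The bounds involve only first and second order inclusion probabilities. Some structural assumption on the design is nevertheless needed, because these probabilities do not determine asymptotic normality [7].

Section 2 derives the theorems from three propositions. The first, proved in Section 3, controls the conjugate designs. The second, proved in Section 4, controls $\hat\sigma^2$ under those designs. The third, proved in Section 5, is a weighted concentration inequality. It takes the place of a linear approximation to $\hat\sigma^2$, whose quadratic part need not be negligible.

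From now on all designs are strongly Rayleigh of fixed size, $A$ is an absolute constant that may change from line to line, and $i=\sqrt{-1}$. We set $c_{kk}=0$, so that $\sum_jc_{jk}=\pi_k(1-\pi_k)$, and write $\pi_{k|j}=\pi_{jk}/\pi_j$ and $\pi_{jkl}=EI_jI_kI_l$. For $f\in\mathbb C^N$, let
$$W(f)=\sum_kf_k(I_k-\pi_k),\qquad \rho_k(f)=\sum_jc_{jk}|f_j-f_k|^2,\qquad V(f)=\tfrac12\sum_k\rho_k(f).$$
Then $V(f)=E|W(f)|^2$. We use three standard properties [3, 4].

- **(P1)** The strongly Rayleigh property is preserved by taking complements, by conditioning on the inclusion of given units, and by reweighting with $\prod_{k\in B}z_k$, where all $z_k>0$.
- **(P2)** Increasing functions of disjoint sets of indicators have nonpositive covariance.
- **(P3)** $\partial_kg\,\partial_lg-g\,\partial_k\partial_lg\ge0$ on $\mathbb R^N$.

**2. Proofs of theorems.** By scaling we may take $\sigma=1$. Put $W=W(a)$, $K(t)=\log Ee^{tW}$ and $y=1+x$. The conjugate design $P_t$ has density $e^{tW-K(t)}$ with respect to $P$, and is strongly Rayleigh by (P1). We mark its inclusion probabilities and related quantities by a superscript $(t)$, and write $\|\cdot\|_p$ for norms under $P_t$. Let
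$$\Lambda_t=\sum_{j<k}c^{(t)}_{jk}\Delta_{jk}^2\min(\Delta_{jk},1).$$

Theorems 1.1 and 1.2 are proved together. For Theorem 1.1, set
$$\ell=L(x),\qquad\eta=0,\qquad Z=Z^*=1.$$
For Theorem 1.2, let $B^*$ be obtained by retaining each unit of $B$ independently with probability $1/2$. With $w_{jk}=c_{jk}\Delta_{jk}^2/\pi_{jk}$, set
$$\ell=M_3(x),\qquad \eta=\min\{M_3(x)^{2/3},M_4(x)^{1/2}\},\qquad Z=\hat\sigma^2,\qquad Z^*=4\sum_{j<k;\ j,k\in B^*}w_{jk}.$$
In both settings $\ell\ge L(x)$, $\eta\le\ell^{2/3}$ and $Z=E_t(Z^*\mid B)$. Finally, put
$$\gamma=y^3\ell,\qquad\delta=y^2\ell,\qquad h=\delta+y\eta,\qquad\varepsilon=yh=\gamma+y^2\eta .$$

PROPOSITION 2.1. *For $|t|\le2y$, we have $|K(t)-t^2/2|\le A\gamma$ and $|K'(t)-t|\le A\delta$. Moreover, every interval of length one in $[-2y,2y]$ contains a point $t$ at which*
$$|K''(t)-1|+\Lambda_t+\sup_u|P_t(W\le u)-\Phi(u-t)|\le A\delta. \tag{2.1}$$

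PROPOSITION 2.2. *For $0\le t\le2y$,*
$$y\|Z^*-1\|_{3/2}\le Ah,\qquad E_t\exp\{12y^2(1-Z^*)\}\le e^{A\gamma}.$$

PROPOSITION 2.3. *Suppose that $K''(t)\ge1/2$ and $\Lambda_t\le1/8$. Then, for every convex $\psi:\mathbb R\to[0,\infty)$ and every $v>0$,*
$$E_t\,\psi(Z)1(|W-x|\le v)\le A(v+\Lambda_t)\|\psi(Z^*)\|_{12/11}.$$

PROOF OF THEOREMS 1.1 AND 1.2. Let $R=P(W\ge x\sqrt Z)/(1-\Phi(x))$. We must show that $|\log R|\le A\varepsilon$ when $y\ell$ is sufficiently small. Recall that
$$1/(Ay)\le e^{x^2/2}(1-\Phi(x))\le A/y. \tag{2.2}$$
Define
$$\psi_0(z)=\exp\{y^2(1-z)_+\},\qquad\psi_1(z)=(y|z-1|/h)^{5/4}.$$
These functions and their product are convex. Proposition 2.2 and Hölder's inequality give, for $0\le t\le2y$,
$$\|\psi_0(Z^*)\|_{12}\le2e^{A\gamma},\qquad\|\psi_1(Z^*)\|_{6/5}\le A,\qquad\|(\psi_0\psi_1)(Z^*)\|_{12/11}\le Ae^{A\gamma}. \tag{2.3}$$

*Case 1: $h\le h_0$, where $h_0$ is a small absolute constant.* Choose $t\in[x,x+1]$ satisfying (2.1). Since $\delta\le h_0$, Proposition 2.3 applies, and $\Lambda_t\le Ah$. Put
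$$J=E_te^{-t(W-x)}1(W\ge x\sqrt Z),\qquad J_0=E_te^{-t(W-x)}1(W\ge x),$$
$$J_*=\int_x^\infty e^{-t(u-x)}\,d\Phi(u-t)=e^{tx-t^2/2}(1-\Phi(x)).$$
Then $1/(Ay)\le J_*\le A/y$ by (2.2), and
$$R=e^{K(t)-t^2/2}J/J_* . \tag{2.4}$$
Integration by parts and (2.1) give $|J_0-J_*|\le A\delta$.

If the indicators in $J$ and $J_0$ differ, then $W$ lies between $x$ and $x\sqrt Z$. In that event $|W-x|\le y|Z-1|$ and $e^{-t(W-x)}\le\psi_0(Z)$. If also $|W-x|>2^mh$, then $\psi_1(Z)\ge2^{5m/4}$. Hence, by Proposition 2.3 and (2.3),
$$\begin{aligned}|J-J_0|&\le E_t\psi_0(Z)1(|W-x|\le h)\\&\quad+\sum_{m\ge0}2^{-5m/4}E_t(\psi_0\psi_1)(Z)1(|W-x|\le2^{m+1}h)\le Ahe^{A\gamma}.\end{aligned}$$
Thus $|J/J_*-1|\le A\varepsilon e^{A\gamma}$. By (2.4), this proves $R\le e^{A\varepsilon}$. It also proves $R\ge e^{-A\varepsilon}$ if $\varepsilon\le\varepsilon_0$, for a small absolute constant $\varepsilon_0$.

Suppose that $\varepsilon>\varepsilon_0$. For $C\ge1$ with $2Ch\le1$, (2.1) gives
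$$P_t(Ch<W-x\le2Ch)\ge Ch/5-Ah,$$
while Proposition 2.3, applied to $\psi_1$, gives
$$P_t(|W-x|\le2Ch,\ y|Z-1|>Ch)\le AC^{-5/4}(2Ch+\Lambda_t)\le Ah .$$
Fix an absolute $C$ so large that the difference of these probabilities is at least $h$, and take $h_0\le1/(2C)$. The inequalities $W-x>Ch$ and $y|Z-1|\le Ch$ imply $W\ge x\sqrt Z$. Therefore $J\ge he^{-2C\varepsilon}$, and
$$J/J_*\ge A^{-1}\varepsilon_0e^{-2C\varepsilon}.$$
Since $\varepsilon>\varepsilon_0$, (2.4) again yields $R\ge e^{-A\varepsilon}$.

*Case 2: $h>h_0$.* Now $1\le y\le A\varepsilon$. By Markov's and Jensen's inequalities, Proposition 2.1 and (2.3),
$$P(W\ge x\sqrt Z)\le Ee^{x(W-x\sqrt Z)}\le e^{K(x)-x^2}E_x\psi_0(Z^*)\le2e^{-x^2/2+A\gamma}.$$
Together with (2.2), this gives $R\le e^{A\varepsilon}$.

For the lower bound, let $C_1$ be a large absolute constant. Because $h/y\le y\ell+\ell^{2/3}$, the hypothesis on $y\ell$ allows us to assume $C_1h\le y$. Choose $t\in[x+C_1h,x+C_1h+1]$ satisfying (2.1). Propositions 2.1 and 2.2 give
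$$E_t(W-t)^2\le1+A\delta+A\delta^2\le Ah^2,\qquad yE_t|Z-1|\le Ah,$$
with constants independent of $C_1$. For $C_1$ large, the event
$$\{|W-t|\le C_1h/2,\ \ y|Z-1|\le C_1h/2\}$$
therefore has $P_t$-probability at least $1/2$. On this event $W\ge x\sqrt Z$. Since $t^2-x^2\le A\varepsilon$,
$$P(W\ge x\sqrt Z)\ge\tfrac12\exp\{K(t)-t(t+C_1h/2)\}\ge e^{-x^2/2-A\varepsilon}.$$
Hence $R\ge e^{-A\varepsilon}$. □

PROOF OF THEOREM 1.3. We have $\Delta_{jk}\le2b/\sigma$ and $\sum_{j<k}c_{jk}\Delta_{jk}^2=1$. Writing $\Gamma_r=\sum_{j<k}c_{jk}\Delta_{jk}^r$, we obtain
$$\Gamma_3\le2b/\sigma,\qquad\Gamma_3\le\Gamma_4^{1/2},\qquad\Gamma_r\le2^{r-1}\beta_r .$$
In part (ii), also $d_{jk}\le\theta^{-1/2}\Delta_{jk}$. In the stated ranges the exponential weights are thus at most $e$, so that $L(x)\le e\Gamma_3$ and $M_r(x)\le e\theta^{-r/2}\Gamma_r$. Theorems 1.1 and 1.2 now apply and give the result. □

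**3. Proof of Proposition 2.1.** Section 3.1 bounds the moment generating function and the error of the normal approximation for any strongly Rayleigh design, in terms of its own $c_{jk}$. Section 3.2 deals with the fact that $c_{jk}^{(t)}$ need not be comparable with $c_{jk}$.

3.1. *Preliminary.* For $z\in(0,\infty)^N$, let $\pi_k(z)=z_k\partial_kg(z)/g(z)$. This is the inclusion probability of unit $k$ after reweighting by $\prod_{j\in B}z_j$. Write $\mathbf 1=(1,\ldots,1)$.

LEMMA 3.1. *For real $f$,*
$$|E(I_k-\pi_k)W(f)^2|\le\rho_k(f). \tag{3.1}$$
*For $z\in(0,\infty)^N$ with $z_k=1$,*
$$\sum_jc_{jk}(1-1/z_j)\le\pi_k-\pi_k(z)\le\sum_jc_{jk}(z_j-1). \tag{3.2}$$

PROOF. Since $|B|$ is fixed, we may assume $f_k=0$. The polynomial $g$ is affine in $z_k$ and has no zero when all variables are in the upper half-plane. Hence $\operatorname{Im}(\partial_kg/g)\le0$ there.

The real rational function $\zeta\mapsto(\partial_kg/g)(\zeta\mathbf 1+f)$ thus has nonpositive imaginary part on the upper half-plane, and it vanishes at infinity. It therefore equals $\sum_mp_m/(\zeta+\lambda_m)$, with $p_m>0$ and $\lambda_m$ real. By homogeneity,
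$$(\partial_kg/g)(\mathbf 1+sf)=\sum_m\frac{p_m}{1+s\lambda_m}.$$
On the other hand, expanding in $\log(1+sf_j)=sf_j-s^2f_j^2/2+O(s^3)$ gives
$$\pi_k(\mathbf 1+sf)=\pi_k-s\sum_jc_{jk}f_j+\frac{s^2}2\{\rho_k(f)+\kappa\}+O(s^3),$$
where $\kappa=E(I_k-\pi_k)W(f)^2$. For $w\in\mathbb C^N$ with $w_k=0$, define
$$\mathcal R(w)=(\partial_kg/g)(\mathbf 1+w)-\pi_k+\sum_jc_{jk}w_j .$$
Comparing the two expansions, we find
$$\mathcal R(sf)=s^2\sum_m\frac{p_m\lambda_m^2}{1+s\lambda_m},\qquad\sum_mp_m\lambda_m^2=\frac{\rho_k(f)+\kappa}2 . \tag{3.3}$$
Thus $\kappa\ge-\rho_k(f)$. Passing to the complementary design preserves $c_{jk}$ and changes the sign of $\kappa$. This proves (3.1).

Next take $f=z-\mathbf 1$. Since $g(\zeta\mathbf 1+f)>0$ for $\zeta\ge1$, all $1+\lambda_m$ are positive. Hence $\mathcal R(f)\ge0$, which is the upper bound in (3.2). The same bound for the complementary design, at the point $(1/z_j)$, is the lower bound. □

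We next use a theorem of Helton and Vinnikov [11]; see also [17], Theorem 8. Call a real polynomial $Q$ with $Q(0)=1$ a *real zero polynomial* if $s\mapsto Q(sf)$ has only real zeros for each real vector $f$. The theorem states that every such polynomial in two variables has the form $\det(I+sX+s'X')$, with $X$ and $X'$ real symmetric.

Let $Q$ be a real zero polynomial in any number of variables, and write $\log Q(sf)=s\,l(f)-s^2q(f)/2+O(s^3)$. For real $f,f'$, we then have
$$\log|Q(f+if')|\le l(f)+\{q(f)+q(f')\}/2. \tag{3.4}$$
Indeed, represent $Q(sf+s'f')$ as above. Then $l(f)=\operatorname{tr}X$, $q(f)=\operatorname{tr}X^2$ and $q(f')=\operatorname{tr}X'^2$. With $Y=I+X+iX'$, (3.4) is the inequality $\log\det(Y^*Y)\le\operatorname{tr}(Y^*Y-I)$. This way of deriving inequalities of Szász type from determinants follows Knese [16].

LEMMA 3.2. *If $|z_j|=1$ for all $j$, then*
$$|g(z)|\le e^{-V(z)/2}. \tag{3.5}$$
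*If also $z_k=1$, then*
$$\Big|\partial_kg(z)-\pi_kg(z)+g(z)\sum_jc_{jk}(z_j-1)\Big|\le4\rho_k(z)e^{-V(z)/2}. \tag{3.6}$$

PROOF. By homogeneity and the strongly Rayleigh property, $g(\mathbf 1+w)$ is a real zero polynomial. For it,
$$l(f)=\sum\pi_jf_j,\qquad q(f)=\sum\pi_jf_j^2-V(f).$$
Write $z-\mathbf 1=f+if'$. Since $2f_j+f_j^2+f_j'^2=0$, the right side of (3.4) equals $-V(z)/2$. This proves (3.5).

For $\tau>0$, consider on $\{w_k=0\}$ the polynomial
$$Q(w)=g(\mathbf 1+w)\{1-\tau\mathcal R(w)\}.$$
For a real vector $u$ with $u_k=0$ and nonreal $s=1/\zeta$, (3.3) gives
$$\zeta\{1-\tau\mathcal R(su)\}=\zeta-\tau\sum_m\frac{p_m\lambda_m^2}{\zeta+\lambda_m}.$$
The imaginary part of the right side has the sign of $\operatorname{Im}\zeta$. Hence $Q$ is a real zero polynomial.

By (3.3) and (3.1), passing from $g(\mathbf 1+w)$ to $Q$ leaves $l$ unchanged and increases $q(u)$ by at most $2\tau\rho_k(u)$. Thus (3.4) gives $|Q(z-\mathbf 1)|\le\exp\{\tau\rho_k(z)-V(z)/2\}$. The left side of (3.6) is
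$$\tau^{-1}|g(z)-Q(z-\mathbf 1)|\le\tau^{-1}(1+e^{\tau\rho_k(z)})e^{-V(z)/2}.$$
Take $\tau=1/\rho_k(z)$, or let $\tau\to\infty$ if $\rho_k(z)=0$. □

For real $f$, write $f_{jk}=|f_j-f_k|$ and
$$\phi(f)=\log Ee^{W(f)},\qquad\Psi(f)=\sum_{j<k}c_{jk}(e^{if_{jk}}-1-if_{jk}).$$

LEMMA 3.3. *For real $f$,*
$$\sum_{j<k}c_{jk}(e^{-f_{jk}}-1+f_{jk})\le\phi(f)\le\sum_{j<k}c_{jk}(e^{f_{jk}}-1-f_{jk}), \tag{3.7}$$
$$|e^{-\Psi(f)}Ee^{iW(f)}-1|\le8\sum_{j<k}c_{jk}(f_{jk}-\sin f_{jk}). \tag{3.8}$$

PROOF. Let $u_j=(f_j-s)_+$. Then $W(u)=W(f)$ for $s\le\min f_j$, and $W(u)=0$ for $s\ge\max f_j$. Away from the points $f_j$,
$$\frac d{ds}W(u)=-\sum_{f_j>s}(I_j-\pi_j)=\sum_{f_k<s}(I_k-\pi_k).$$
Write $\sum_s$ for the sum over pairs with $f_k<s<f_j$. Since $u_k=0$ when $f_k<s$, (3.2) gives
$$\sum\nolimits_sc_{jk}(1-e^{-u_j})\le-\frac d{ds}\phi(u)\le\sum\nolimits_sc_{jk}(e^{u_j}-1).$$
Integration in $s$ proves (3.7).

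Now put $z_j=e^{iu_j}$ and $F(s)=Ee^{iW(u)}$. We have
$$\frac d{ds}\Psi(u)=-i\sum\nolimits_sc_{jk}(z_j-1),\qquad\operatorname{Re}\Psi(u)=-V(z)/2 .$$
When $z_k=1$, also $E(I_k-\pi_k)\prod_{j\in B}z_j=\partial_kg(z)-\pi_kg(z)$. Summing (3.6) over $f_k<s$ therefore yields
$$\Big|F'(s)-F(s)\frac d{ds}\Psi(u)\Big|\le4|e^{\Psi(u)}|\sum\nolimits_sc_{jk}|z_j-1|^2 .$$
So the derivative of $F(s)e^{-\Psi(u)}$ has modulus at most $8\sum_sc_{jk}(1-\cos u_j)$. Integration proves (3.8). □

LEMMA 3.4. *Let $f$ be real and $\Lambda=\sum_{j<k}c_{jk}f_{jk}^2\min(f_{jk},1)$. For real $\xi$,*
$$|\Psi(\xi f)+\xi^2V(f)/2|\le\max(\xi^2,|\xi|^3)\Lambda. \tag{3.9}$$
*If $V(f)=1$, then $\sup_u|P(W(f)\le u)-\Phi(u)|\le A\Lambda$.*

PROOF. For $v\ge0$, both $|e^{iv}-1-iv+v^2/2|$ and $v-\sin v$ are at most $\min(v^2,v^3)$. This gives (3.9).

For the second assertion we may assume $\Lambda\le1/4$. If $|\xi|\le1/(4\Lambda)$, then $\operatorname{Re}\Psi(\xi f)\le-\xi^2/4$, and (3.8) and (3.9) give
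$$|Ee^{i\xi W(f)}-e^{-\xi^2/2}|\le9\max(\xi^2,|\xi|^3)\Lambda e^{-\xi^2/4}.$$
Esseen's smoothing inequality ([22], Chapter V) completes the proof. □

3.2. *Proof.* By (3.7),
$$|\phi(f)-V(f)/2|\le11\gamma\qquad\text{whenever all }f_{jk}\le4y\Delta_{jk}. \tag{3.10}$$
In particular, $|K(t)-t^2/2|\le11\gamma$ for $|t|\le3y$.

We estimate $\Lambda_t$ by perturbing $ta$ with a randomly shifted triangular wave. Let $\vartheta$ be uniform on $[0,2]$, and put
$$f_k=\operatorname{dist}(ya_k-\vartheta,2\mathbb Z),\qquad m_{jk}=\min(y\Delta_{jk},1).$$
Then $f_{jk}\le m_{jk}$. A randomly shifted interval of length $v\le1$ contains an integer with probability $v$, and the position of that integer is uniform. It follows, using periodicity and symmetry, that $E_\vartheta f_{jk}^2=v^2(1-2v/3)$ with $v=\operatorname{dist}(y\Delta_{jk},2\mathbb Z)$. This is at most $1/3$, and so in all cases
$$y^2\Delta_{jk}^2(1-m_{jk})\le E_\vartheta f_{jk}^2\le y^2\Delta_{jk}^2(1-2m_{jk}/3). \tag{3.11}$$

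For $|t|\le3y$, consider
$$\mathcal D=\phi(ta+f)+\phi(ta-f)-2\phi(ta)=\log E_te^{W(f)}+\log E_te^{-W(f)}.$$
The first expression and (3.10) give $\mathcal D\ge V(f)-44\gamma$. By (3.11), $E_\vartheta\mathcal D\ge y^2-45\gamma$.

In the second expression the means under $P_t$ cancel. Apply (3.7) to the design $P_t$, and use $2(e^v-1-v)\le v^2(1+v/2)$ for $0\le v\le1$. This gives
$$E_\vartheta\mathcal D\le\sum_{j<k}c_{jk}^{(t)}(1+m_{jk}/2)E_\vartheta f_{jk}^2\le y^2\sum_{j<k}c_{jk}^{(t)}\Delta_{jk}^2(1-m_{jk}/6).$$
Since $K''(t)=\sum_{j<k}c^{(t)}_{jk}\Delta_{jk}^2$ and $y\ge1$, the two bounds imply
$$K''(t)\ge1-45y\ell+\Lambda_t/6,\qquad|t|\le3y. \tag{3.12}$$

Let $G(t)=K(t)-(1-45y\ell)t^2/2$. On $[-3y,3y]$ we have $G''\ge\Lambda_t/6\ge0$ and $|G|\le A\gamma$. Convexity gives $|G'|\le A\gamma/y=A\delta$ on $[-2y,2y]$, and hence $|K'(t)-t|\le A\delta$ there.

By the mean value theorem, each unit subinterval of $[-2y,2y]$ contains a point with $G''(t)\le A\delta$. At that point $\Lambda_t+|K''(t)-1|\le A\delta$. It remains to bound the last term of (2.1). We may assume $\delta$ so small that $K''(t)\in[1/2,2]$, since otherwise the bound is trivial. Lemma 3.4, applied to $P_t$ and $a/K''(t)^{1/2}$, gives
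$$\sup_u\Big|P_t(W\le u)-\Phi\Big(\frac{u-K'(t)}{K''(t)^{1/2}}\Big)\Big|\le A\delta .$$
Replacing $K'(t)$ by $t$ and $K''(t)$ by $1$ changes the normal distribution function by at most $A\delta$. This proves Proposition 2.1. □

**4. Proof of Proposition 2.2.** Only the Studentized setting needs proof. We begin with an arbitrary quadratic form $Y=\sum_{j<k}w_{jk}I_jI_k$, where $w_{jk}=w_{kj}\ge0$ and $w_{kk}=0$. Omitting units and pairs that are never sampled, put
$$r_j=\sum_kw_{jk}\pi_{k|j},\qquad H_p=\sum_{j<k}w_{jk}^p\pi_{jk}+\sum_j\pi_jr_j^p .$$
By (P1) and (P2),
$$\pi_{jkl}\le\pi_{jk}\pi_{l|j}\qquad\text{for distinct }j,k,l. \tag{4.1}$$

LEMMA 4.1. *For $1<p\le2$, we have $E|Y-EY|^p\le2H_p$.*

PROOF. The function $\chi(v)=\operatorname{sgn}(v-EY)|v-EY|^{p-1}$ is increasing, and $\chi(v+v')-\chi(v)\le2(v')^{p-1}$ for $v'\ge0$. Let $Y_{jk}$ be the sum of the terms of $Y$ that involve neither $j$ nor $k$. Let $E^{jk}$ denote expectation given $I_jI_k=1$.

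By (P2), $E^{jk}\chi(Y_{jk})\le E\chi(Y_{jk})\le E\chi(Y)$. By (4.1), $E^{jk}(Y-Y_{jk})\le w_{jk}+r_j+r_k$. Jensen's inequality now gives
$$\begin{aligned}E|Y-EY|^p&=\sum_{j<k}w_{jk}\pi_{jk}\{E^{jk}\chi(Y)-E\chi(Y)\}\\&\le2\sum_{j<k}w_{jk}\pi_{jk}(w_{jk}+r_j+r_k)^{p-1}\le2H_p .\qquad\square\end{aligned}$$

The next lemma is an analogue of Janson's lower tail inequality [14]. We prove it by Herbst's argument, using the entropy contraction of Cryan, Guo and Mousa [9]. Their result holds for homogeneous strongly log-concave distributions, and in particular for our designs. Write $\operatorname{Ent}X=EX\log X-EX\log EX$, and let $B^-$ be $B$ with one uniformly chosen unit deleted. The result states that, for every positive function $X$ of $B$,
$$\operatorname{Ent}E(X\mid B^-)\le(1-1/n)\operatorname{Ent}X .$$
By the chain rule, $\operatorname{Ent}X\le nE\operatorname{Ent}(X\mid B^-)$. Consequently, for every positive function $X^-$ of $B^-$,
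$$\operatorname{Ent}X\le nE\{X\log(X/X^-)-X+X^-\}. \tag{4.2}$$

LEMMA 4.2. *For $\lambda\ge0$, we have $\log Ee^{-\lambda(Y-EY)}\le A\lambda^{3/2}H_{3/2}$.*

PROOF. By rescaling the weights, take $\lambda=1$. Regard $Y$ as a function on all subsets of the population, and define
$$D_j=\sum_kw_{jk}I_k,\qquad F(B)=\min_{B'\subset B}\{Y(B')+|B\setminus B'|\}.$$
Deleting $j$ from a minimizer for $B$, or adding $j$ to a minimizer for $B\setminus\{j\}$ or leaving it out, shows that
$$0\le F(B)-F(B\setminus\{j\})\le\min(D_j,1),\qquad j\in B. \tag{4.3}$$
Since $Y(B)-Y(B')\le\sum_{j\in B\setminus B'}D_j$, we also have
$$0\le Y-F\le\sum_jI_j(D_j-1)_+\le\sum_jI_jD_j^{3/2}. \tag{4.4}$$

For $0\le s\le1$, let $\nu$ be the law of $B$ reweighted by $e^{-sF}$. Fix a set $U$ with $P(U\subset B)>0$. By (P2) and Strassen's theorem, $B$ can be coupled with a sample $\tilde B$ conditioned to contain $U$ so that $\tilde B\setminus U\subset B$. Both samples have size $n$, so (4.3) gives $F(\tilde B)\ge F(B)-|U|$. Hence
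$$\nu(U\subset B)\le e^{|U|}P(U\subset B).$$
Using this for $|U|\le3$, together with (4.1) and the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}E_\nu\sum_jI_jD_j^{3/2}&=\sum_{j\ne k}w_{jk}E_\nu I_jI_kD_j^{1/2}\\&\le e^3\sum_{j\ne k}w_{jk}\pi_{jk}(w_{jk}+r_j)^{1/2}\le2e^3H_{3/2}.\end{aligned} \tag{4.5}$$

Apply (4.2) with $X=e^{-sF(B)}$ and $X^-=e^{-sF(B^-)}$. Since $e^v-1-v\le v^2$ on $[0,1]$, (4.3) and (4.5) give
$$\operatorname{Ent}e^{-sF}\le s^2E\Big\{e^{-sF}\sum_jI_j\min(D_j,1)^2\Big\}\le As^2H_{3/2}Ee^{-sF}.$$
Equivalently, the derivative of $s^{-1}\log Ee^{-sF}$ is at most $AH_{3/2}$. Thus $\log Ee^{-F}\le-EF+AH_{3/2}$. The lemma follows from (4.4) and from (4.5) with $s=0$. □

To apply these lemmas under $P_t$, we need to control the conjugate inclusion probabilities. Let $X_1,\ldots,X_N$ be auxiliary independent variables, where $X_j$ equals $d_{jl}$ with probability $c_{jl}/\pi_j$ for $l\ne j$, and equals $0$ with the remaining probability $\pi_j$. Put
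$$U_{jk}=d_{jk}+X_j+X_k,\qquad\alpha_{jk}=Ee^{tU_{jk}}-1 .$$

LEMMA 4.3. *For $t\ge0$ and $j\ne k$,*
$$|\pi_j^{(t)}-\pi_j|\le\pi_j\alpha_{jk},\qquad|\pi^{(t)}_{k|j}-\pi_{k|j}|\le2\pi_k\alpha_{jk},$$
$$|\pi^{(t)}_{jk}-\pi_{jk}|\le\pi_j\pi_kE(e^{3tU_{jk}}-1).$$

PROOF. Taking $z_l=e^{t(a_l-a_k)}$ in (3.2) gives, for every unit $k$,
$$|\pi_k^{(t)}-\pi_k|\le\sum_lc_{kl}(e^{t\Delta_{kl}}-1). \tag{4.6}$$
Since $\Delta_{kl}\le d_{kl}$, the first assertion follows.

Let $c_{kl|j}$ be the value of $c_{kl}$ in the design conditioned on $j\in B$. For distinct $j,k,l$, (P3) shows that the quadratic
$$(\pi_k+s\pi_{jk})(\pi_l+s\pi_{jl})-(1+s\pi_j)(\pi_{kl}+s\pi_{jkl})$$
is nonnegative for all real $s$. Its leading coefficient is $\pi_j^2c_{kl|j}$. Its values at $0$ and $-1/\pi_j$ are $c_{kl}$ and $c_{jk}c_{jl}/\pi_j^2$. Nonnegativity at the midpoint therefore gives
$$c_{kl|j}\le2c_{kl}+2c_{jk}c_{jl}/\pi_j^2\le2c_{kl}+2\pi_kc_{jl}/\pi_j .$$
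Apply (4.6) to the conditioned design and use $\Delta_{kl}\le d_{jk}+d_{jl}$. We get
$$|\pi^{(t)}_{k|j}-\pi_{k|j}|\le2\pi_k\{E(e^{tX_k}-1)+E(e^{t(d_{jk}+X_j)}-1)\}\le2\pi_k\alpha_{jk}.$$
Finally, $\pi_{jk}^{(t)}=\pi_j^{(t)}\pi_{k|j}^{(t)}$ and $\pi_{k|j}\le\pi_k$, so
$$|\pi^{(t)}_{jk}-\pi_{jk}|\le\pi_j\pi_k(3\alpha_{jk}+2\alpha_{jk}^2)\le\pi_j\pi_k\{(1+\alpha_{jk})^3-1\}.$$
Jensen's inequality completes the proof. □

We now prove Proposition 2.2. Let $0\le t\le2y$. If $\chi$ is increasing and $\chi(0)=0$, then $\chi(U_{jk})\le\chi(3d_{jk})+\chi(3X_j)+\chi(3X_k)$. Since $\sum_kc_{jk}\le\pi_j$, this implies
$$\sum_{j<k}c_{jk}E\chi(U_{jk})\le3\sum_{j<k}c_{jk}\chi(3d_{jk}).$$
In particular,
$$\sum_{j<k}c_{jk}EU_{jk}^re^{3tU_{jk}}\le AM_r(x),\qquad r=3,4. \tag{4.7}$$

The weights of $Z$ satisfy $w_{jk}=c_{jk}d_{jk}^2/(\pi_j\pi_k)\le d_{jk}^2$, and $EZ=1$. By Lemma 4.3 and (4.7),
$$|E_tZ-1|\le\sum_{j<k}c_{jk}d_{jk}^2E(e^{3tU_{jk}}-1)\le AyM_3(x). \tag{4.8}$$
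Let $p=3/2$ or $2$. Lemma 4.3 also gives
$$w_{jk}^p\pi^{(t)}_{jk}\le c_{jk}d_{jk}^{2p}Ee^{3tU_{jk}},\qquad r_j^{(t)}\le\sum_{k\ne j}\frac{c_{jk}}{\pi_j}d_{jk}^2(1+2\alpha_{jk}).$$
By Jensen's inequality and the bound $\pi_j^{(t)}\le\pi_j(1+\alpha_{jk})$, valid for each $k\ne j$,
$$\pi_j^{(t)}(r_j^{(t)})^p\le4\sum_{k\ne j}c_{jk}d_{jk}^{2p}(1+\alpha_{jk})^3\le4\sum_{k\ne j}c_{jk}d_{jk}^{2p}Ee^{3tU_{jk}}.$$
Hence $H_p^{(t)}\le AM_{2p}(x)$, by (4.7).

To pass to $Z^*$, split each unit into a retained copy and a discarded copy. This replaces $z_k$ by $(z_k'+z_k'')/2$ in the generating polynomial of $P_t$, and so gives a strongly Rayleigh design of size $n$ on $2N$ units. In that design $Z^*$ is a quadratic form with weights $4w_{jk}$ on pairs of retained copies. Its value of $H_p$ is at most $4H_p^{(t)}$, and its mean is $E_tZ$. Lemmas 4.1 and 4.2 now give
$$\|Z^*-E_tZ\|_{3/2}\le A\eta,\qquad\log E_te^{-12y^2(Z^*-E_tZ)}\le Ay^3M_3(x).$$
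Together with (4.8), these prove Proposition 2.2. □

**5. Proof of Proposition 2.3.** The proposition plays the part of the randomized concentration inequality of Chen and Shao [8] for independent variables. Bernoulli thinning is also used, in a different way, in Section 5 of [12]. Our argument rests on the fact that observing $B^*$ is very likely to leave a fixed fraction of the variance of a linear statistic with bounded coefficients.

Throughout this section the design is $P_t$, and we drop $t$ from probabilities, expectations and covariances. Let $V_U$ denote $V$ for the design conditioned on $U\subset B$.

LEMMA 5.1. *If $|z_j|=1$ for all $j$, then*
$$E\exp\{-V_{B^*}(z)/8\}\le\exp\{-2^{-11}V(z)\}.$$

PROOF. For real $f$ and $\pi_k>0$,
$$V_{\{k\}}(f)=V(f)+\frac{E(I_k-\pi_k)W(f)^2}{\pi_k}-\Big\{\frac{\sum_jc_{jk}(f_k-f_j)}{\pi_k}\Big\}^2 .$$
By (3.1) and the Cauchy–Schwarz inequality, this is at least $V(f)-2\rho_k(f)/\pi_k$. Adding the inequalities for the real and imaginary parts of $z$, we obtain
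$$V(z)-V_{\{k\}}(z)\le2\rho_k(z)/\pi_k\le8.$$
Since $e^v-1\le2v$ on $[0,1]$, it follows that, for $0\le\lambda\le1/8$,
$$\sum_k\pi_k\big[e^{\lambda\{V(z)-V_{\{k\}}(z)\}}-1\big]\le4\lambda\sum_k\rho_k(z)=8\lambda V(z). \tag{5.1}$$
By (P1), this also holds for every design conditioned on $U\subset B$.

Give the units of $B$ independent exponential clocks of rate one, and let $B_s$ be the set of units whose clocks have rung by time $s$. All samples have the same size, so the conditional law of $B$, given the history up to time $s$, is the design conditioned to contain $B_s$. Hence $B_s$ is a Markov chain that moves from $U$ to $U\cup\{k\}$ at rate $P(k\in B\mid U\subset B)$.

Let $\lambda(s)=2^{-11}e^{8s}$, so that $\lambda'=8\lambda$ and $\lambda(\log2)=1/8$. By (5.1), $\exp\{-\lambda(s)V_{B_s}(z)\}$ is a supermartingale on $[0,\log2]$. The lemma follows because $B_{\log2}$ has the law of $B^*$. □

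We now prove Proposition 2.3. By enlarging $v$, we may assume $v\ge8\Lambda_t$. Put $z(\xi)=(e^{i\xi a_k})_{k\le N}$. Taking real parts in (3.9) gives, for $|\xi|\le1/v$,
$$V(z(\xi))\ge\xi^2K''(t)-2\max(\xi^2,|\xi|^3)\Lambda_t\ge\xi^2/4. \tag{5.2}$$

Given $B^*$, the sample follows the design conditioned to contain $B^*$. Esseen's concentration inequality ([22], Chapter III) and (3.5) therefore give
$$\Pi:=P(|W-x|\le v\mid B^*)\le Av\int_{|\xi|\le1/v}\exp\{-V_{B^*}(z(\xi))/2\}\,d\xi .$$
By Minkowski's inequality, Lemma 5.1 and (5.2),
$$\|\Pi\|_{12}\le Av\int_{|\xi|\le1/v}\big(Ee^{-V_{B^*}(z(\xi))/8}\big)^{1/12}d\xi\le Av\int_{\mathbb R}e^{-\xi^2/A}\,d\xi\le Av .$$

Finally, $Z=E(Z^*\mid B)$, while $Z^*$ is a function of $B^*$. Jensen's and Hölder's inequalities yield
$$E\psi(Z)1(|W-x|\le v)\le E\psi(Z^*)1(|W-x|\le v)=E\psi(Z^*)\Pi\le Av\|\psi(Z^*)\|_{12/11}.$$
This proves Proposition 2.3. □
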